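# Interactive Models over a Shared Decision-Dependent Distribution Can Converge at Every Sensitivity without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When several models are trained on data that react to all of them, the general last-iterate guarantees for retraining require the reaction to be weak. We show that this requirement can be removed when all models sample from the same distribution. We assume compact data and parameter spaces, convex continuous losses and a common clock. Each model knows only its own loss and samples, and the models share no messages or random bits.

We give a learning rule such that, if all models follow it, the deployed parameters approach the set of stable points almost surely. This holds for any number of models and every continuous distribution map. For an arbitrary measurable map, they approach the stable points of its convexified limit. For Lipschitz maps of any unknown sensitivity, a second rule makes the data distribution converge, and for strictly convex losses the models converge to a single stable point. For smooth, strongly convex losses, the asymptotic rate at a regular stable point is $t^{-1/2+o(1)}$. Finally, under continuity alone, no rule can guarantee a single limit.

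**Keywords:** Performative Prediction, Multiple Models, Last-Iterate Convergence.

## 1. Introduction

A deployed model often changes its own future training data. When several firms serve one population, their models change the data together. Each firm can sample the population, but it does not see the parameters or losses of its competitors, and it may not know how many there are.

Yuan and Gao (2022) formalized this situation for two models, building on the performative prediction of Perdomo et al. (2020). They proved that a stable point exists for convex continuous losses at every sensitivity $\epsilon$. Their convergence theorems need much more: $\beta_i$-smooth, $\gamma_i$-strongly convex losses, and at least
$$\epsilon<\min\{\gamma_1,\gamma_2\}/(\beta_1^2+\beta_2^2)^{1/2}.$$
They interpret the existence theorem as an assurance that learning can settle, and they leave three or more models to future work. We ask whether that interpretation is right. Do the hypotheses that make a stable point exist also let separate learners converge to one?

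Narang et al. (2023) and Mahrous and Di Pietro (2026) proved convergence for many models under contraction conditions. Beyond such conditions, natural dynamics can be chaotic (Piliouras and Yu, 2023). Mahrous and Di Pietro also gave a finite-horizon lower bound for agents that each see one coordinate of the data. Farina and Perdomo (2026a) removed all assumptions on the distribution map and obtained polynomial rates. Their guarantee concerns a correlated mixture over the joint history, and the deployed models need not settle. For one learner, Farina and Perdomo (2026b) turn suitable mixtures into a single stable model up to the contraction threshold.

Another relevant line is uncoupled learning in games. We borrow random search with statistical tests from Foster and Young (2006), and its localization from Germano and Lugosi (2007), who obtained almost sure convergence in generic finite games. Hart and Mas-Colell (2006) used observed actions as signals. For a central solver with exact evaluations, the homotopy method of Eaves (1972) approaches the fixed points of any continuous self-map of a simplex. Our models have no such solver, see none of each other's parameters, and cannot assume genericity.

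Our starting point is that a shared distribution makes retraining a public test. Let each model walk slowly toward its retrained version. If the data move, every model notices and halts. If the data do not move, the walk ends at an almost stable point. This gives the following results, for compact data and parameter spaces and convex continuous losses.

- For every continuous distribution map and any number of models, one rule makes the deployed parameters approach the stable set almost surely. No rounds are excluded as exploration. The result extends to all measurable maps, with generalized stable points (Theorem 8).
- For every Lipschitz map, a second rule makes the data distribution converge. With strictly convex losses, the models converge to one stable point, even when there is a continuum of them (Theorem 10).
- For smooth, strongly convex losses, the second rule has the asymptotic rate $t^{-1/2+o(1)}$ at regular stable points. All stable points are regular for almost every linear perturbation of the losses (Theorem 11).
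- For merely continuous maps, no rule guarantees a single limit, even with full communication (Theorem 12).

These are learnability results, and they require all models to follow the same rule. The initial search can take time exponential in the dimension, or longer. Exponentially many retraining queries are needed in the worst case even for one learner (Anagnostides et al., 2026).

Section 2 states the problem and Section 3 develops the test. Sections 4 and 5 treat arbitrary and Lipschitz maps. Section 6 proves the impossibility result, and Section 7 concludes.

## 2. Learning with Multiple Models over Decision-Dependent Distributions

The following assumptions hold throughout. Model $i\in[n]$ has a compact convex parameter space $\Theta^i\subset\mathbb R^{m_i}$. After passing to its affine hull and rescaling, $\Theta^i$ has nonempty interior and diameter at most one. The data space $\mathcal Z\subseteq[0,1]^d$ is compact. The loss $\ell_i(z;x)$ is jointly continuous and convex in $x\in\Theta^i$.

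Write $\Theta=\prod_i\Theta^i$, $M=\sum_i m_i$ and $\|\theta\|=\max_i\|\theta^i\|_2$. Let $\mathcal P$ be the space of probability measures on $\mathcal Z$, which is compact in the weak topology. A *distribution map* is a Borel map $\mathcal D:\Theta\to\mathcal P$. It is *Lipschitz* if $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$ for some finite $\epsilon$. The letter $C$ denotes constants that may depend on the instance.

Define the excess risks
$$g_i(x,\mu)=\mathbb E_{z\sim\mu}\ell_i(z;x)-\min_{x'\in\Theta^i}\mathbb E_{z\sim\mu}\ell_i(z;x'),\qquad g(\theta,\mu)=\max_i g_i(\theta^i,\mu).$$
They are uniformly continuous, and $g_i$ is convex in $x$.

**Definition 1** *The set of stable points is $S=\{\theta:g(\theta,\mathcal D(\theta))=0\}$. The set $\bar S$ of generalized stable points consists of those $\theta$ with $g(\theta,\mu)=0$ for some*
$$\mu\in\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{\mathcal D(\theta'):\|\theta'-\theta\|\le\delta\}.$$

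If $\mathcal D$ is continuous, then $\bar S=S$. This set is nonempty by Kakutani's (1941) theorem, because the retraining correspondence has a closed graph and nonempty convex values. At discontinuities, Definition 1 uses the usual convexification (compare Simon and Zame, 1990). For example, take one model on $[0,1]$ with squared loss and $z=\mathbf 1\{\theta\le1/2\}$. Then $S=\emptyset$ and $\bar S=\{1/2\}$.

**Definition 2** *In round $t$, each model deploys $\theta_t^i\in\Theta^i$ and receives its own independent sample from $\mathcal D(\theta_t)$. A learning rule chooses $\theta_t^i$ using only $t$, $\mathcal Z$, $\Theta^i$, $\ell_i$, the model's past samples and its private randomness.*

We compare distributions through
$$\|\mu-\nu\|_*=\sup_{q\in\mathbb Z^d}\frac{\left|\int e^{\mathrm i q\cdot z}\,d(\mu-\nu)\right|}{2(1+\|q\|_2)}.$$
This metrizes $\mathcal P$, and it is bounded by both $W_1$ and the total variation distance. Let $\hat\mu$ be the empirical measure of $B$ independent samples from $\mu$. If $B\zeta^2\ge1$, Hoeffding's inequality gives
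$$\Pr[\|\hat\mu-\mu\|_*>\zeta]\le\sum_q4e^{-B\zeta^2(1+\|q\|_2)^2}\le Ce^{-B\zeta^2}.\tag{1}$$

Products of metric spaces carry the maximum metric. Let $\Delta_i(x,\mu)$ be the distance from $(x,\mu)$ to the set $\{g_i=0\}$, and let $\Delta(\theta,\mu)=\max_i\Delta_i(\theta^i,\mu)$. The function $\Delta_i$ is 1-Lipschitz and known to model $i$. By compactness, $\Delta\to0$ along a sequence implies $g\to0$.

## 3. Analysis on Repeated Risk Testing over Finite Samples

Both rules proceed in stages $k=2,3,\ldots$ and use the same subroutine.

Model $i$ *plays $y^i$ with jitter $\sigma$* if in each round it deploys $(1-\sigma)y^i+\sigma u$, for a fresh uniform $u\in\Theta^i$. We use $\sigma_k=k^{-1/2}$ in Section 4. We use $\sigma_k=0$ in Section 5, where $\mathcal D$ is Lipschitz. Let $\mathcal D_k(y)$ be the law of a sample when all models play $y$ with jitter $\sigma_k$.

Suppose that the points played with jitter $\sigma_k$ move by at most $h$, and nothing else changes. Then the old and new sample laws satisfy
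$$\|\nu-\nu'\|_*\le C\sqrt k\,h.\tag{2}$$
For $\sigma_k=0$, this is the Lipschitz assumption. Otherwise, it holds because translating the uniform law on $\sigma_k\Theta^i$ by at most $h$ changes it by at most $Ch/\sigma_k$ in total variation. In particular, $\mathcal D_k$ is continuous and has a stable point.

Starting from an arbitrary $a_1\in\Theta$, stage $k$ produces an *anchor* $a_k$. Model $i$ knows only $a_k^i$. Write $\mu_k=\mathcal D_k(a_k)$.

A *test* is a tuple $(r,\rho,\tau,\pi)$. Here $r<k$ indexes an anchor, and $0<\tau\le\rho\le1$ are a tolerance and a radius. The penalty $\pi:\mathcal P^2\to[0,\infty)$ is 1-Lipschitz in each argument.

Stage $k$ is specified by an integer $N=N_k$ and a list of at most $k^2$ tests. Everything except the penalties depends on $k$ alone. We require that

- $N\ge2^{\sqrt k}$, and $k\rho/\tau=N^{o(1)}$ uniformly over the list;
- for large $k$, all models have the same first penalty, and it satisfies $\pi(\mu,\mu)=0$ for every $\mu$.

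Put $K=N^3$ and $\zeta=\tau_{\min}/(32K)$, where $\tau_{\min}$ is the least tolerance in the list. A *batch* consists of $B=\lceil N/\zeta^2\rceil$ rounds.

**Definition 3** *In a trial of the test $(r,\rho,\tau,\pi)$, model $i$ acts as follows.*

1. *It plays $a_r^i$ with jitter $\sigma_r$ for one batch, obtaining an empirical measure $\hat\mu^i$.*
2. *It draws $x^i$ uniformly from the points of $\Theta^i$ within distance $\rho$ of $a_r^i$, and sets $y_0^i=x^i$.*
3. *For $s=0,\ldots,k$, it plays $y_s^i$ with jitter $\sigma_k$ for one batch, obtaining $\hat\nu_s^i$, and computes*
$$\hat R_s^i=\max_{s'\le s}\max\{\|\hat\nu_{s'}^i-\hat\nu_0^i\|_*,\ \pi(\hat\mu^i,\hat\nu_{s'}^i)\}.$$

*The points $y_s^i$ are chosen as follows. After batch $s=0$, the model fixes a target $b^i$. This is $x^i$ if $\Delta_i(x^i,\hat\nu_0^i)\le\tau$, and otherwise the least-norm risk minimizer for $\hat\nu_0^i$. It sets $y_{s+1}^i=y_s^i+(b^i-x^i)/k$ if $\hat R_s^i\le3\tau$, and $y_{s+1}^i=y_s^i$ otherwise.*

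*A model that abstains from the trial instead takes $x^i=b^i=a_r^i$ and keeps jitter $\sigma_r$ throughout. It still computes its scores.*

Let $\nu_s$ be the true sample law in batch $s$. The true score of the trial is
$$R=\max_{0\le s\le k}\max\{\|\nu_s-\nu_0\|_*,\ \pi(\mu_r,\nu_s)\}.$$

The models estimate $R$ from different samples, so a fixed acceptance threshold could split them. A shared random threshold is the standard remedy (Impagliazzo et al., 2022). We extract one from the movement of the data.

**Definition 4** *Stage $k$ of Repeated Risk Testing (RRT) has two parts.*

1. *Calibration. The models run $K$ trials of the first test. In each, every model abstains independently with probability $1/2$. Model $i$ records the average $\hat U^i$ of $\min\{1,\hat R_k^i/\tau\}$.*
2. *Search. The models run $N$ trials of each test, in order and without abstention. Model $i$ stops at the first trial with $\hat R_k^i/\tau\le1+\hat U^i$. It sets $a_k^i=y_k^i$ and plays this point with jitter $\sigma_k$ until the scheduled end of the stage. If it never stops, it sets $a_k^i=a_{k-1}^i$.*

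A *witness* for a test is a point $y\in\Theta$ with
$$\|y-a_r\|\le\rho,\qquad\Delta(y,\mathcal D_k(y))\le\tau/2,\qquad\pi(\mu_r,\mathcal D_k(y))=0.$$
The *common part* of a stage consists of its calibration and the longest initial segment of tests on which all models have the same penalties.

**Lemma 5** *Almost surely, the following hold in the common part of every sufficiently late stage.*

*(a) Either all models stop at the same trial, or none stops.*

*(b) If they stop, that trial satisfies $\Delta(a_k,\mu_k)\le4\tau$, $\|\mu_k-\nu_0\|_*\le2\tau$ and $\pi(\mu_r,\mu_k)\le2\tau$.*

*(c) If a test has a witness, they stop in that test or earlier.*

*(d) Every trial that is run satisfies $\|\hat\nu_0^i-\nu_0\|_*\le\zeta$ and $\|\nu_s-\nu_0\|_*\le4\tau+C/\sqrt k$ for all $i,s$. If $\pi(\mu_r,\nu_0)>4\tau$, then $y_s=x$ for all $s$.*

**Proof.** Condition on the history before stage $k$. Consider a virtual run of the common part in which nobody stops. It agrees with the real run until some model stops, and its trials are independent. We exclude three events of total probability $O(k^{-2})$, uniformly in the history. The Borel–Cantelli lemma then applies.

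*Estimation.* There are at most $(K+k^2N)(k+2)$ batches. By (1), each empirical measure has error greater than $\zeta$ with probability at most $Ce^{-N}$. We exclude the event that any of them does. Every estimated score is then within $2\zeta$ of its true value.

*Coverage.* The starting points of a test are uniform on a convex set $A$ of diameter at most $2\rho$. Let $h=\tau/(2k)$. Shrinking $A$ toward any of its points shows that the $h$-ball there has probability at least $p=(h/(2\rho))^M$. For large $k$, we have $p\ge N^{-1/2}$.

The same bound at radius $h/2$ shows that $A$ has an $h$-net of size at most $2^M/p$. Hence the $N$ starting points are $(\tau/k)$-dense in $A$, except with probability at most $2^M\sqrt N e^{-\sqrt N}$. We exclude this exception for every test.

*Agreement.* Let $U$ be the calibration average of $\min\{1,R/\tau\}$. The estimates of $U$ and of each $R/\tau$ have error at most $1/(16K)$. All models therefore make the true comparison of $R/\tau$ with $1+U$, unless
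$$|R/\tau-1-U|\le1/(8K).\tag{3}$$
Let $p_0$ be the probability that $R\ge\tau/2$ in a search trial of the first test.

If $p_0\le k^{-2}$, we exclude the event that $R\ge\tau/2$ in the first search trial. All models then stop there.

Suppose that $p_0>k^{-2}$. In a calibration trial, all models abstain with probability $2^{-n}$, and then $R=\pi(\mu_r,\mu_r)=0$. With probability at least $2^{-n}k^{-2}$, none abstains and $R\ge\tau/2$. Thus $\min\{1,R/\tau\}$ puts mass at most $1-2^{-n}k^{-2}$ on every closed interval of length $1/4$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $K$ independent variables each put mass at most $1-p'$ on every closed interval of a given length, then their sum puts mass at most $C_0(Kp')^{-1/2}$ on every such interval, where $C_0$ is absolute.

Event (3) places $KU$ in an interval of length $1/4$ that is independent of the calibration. The probability that (3) holds in some search trial is therefore at most
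$$k^2N\cdot C_0(K2^{-n}k^{-2})^{-1/2}=O(k^3N^{-1/2})=O(k^{-2}).$$
We exclude this event.

In both cases, all models stop exactly at the first search trial with $R\le\tau(1+U)$, if there is one. This proves (a). Since $U\in[0,1]$, stopping requires $R\le2\tau$, and $R\le\tau$ suffices.

For (b), all estimated scores are at most $2\tau+2\zeta\le3\tau$. No model halts its walk, so $a_k=b$ and $\mu_k=\nu_k$. Also $\Delta_i(b^i,\hat\nu_0^i)\le\tau$, which gives $\Delta_i(a_k^i,\mu_k)\le\tau+\zeta+2\tau\le4\tau$. The other two bounds follow from $R\le2\tau$.

For (c), some trial starts within $\tau/k$ of the witness. By (2), for large $k$,
$$\Delta_i(x^i,\hat\nu_0^i)\le\tau/2+\tau/k+C\tau/\sqrt k+\zeta\le\tau.$$
Nobody moves in this trial, so $R=\pi(\mu_r,\nu_0)\le C\tau/\sqrt k\le\tau$.

For (d), all models halt once a term of the true score exceeds $4\tau$. By (2), one step changes the sample law by at most $C/\sqrt k$. □

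A walk may travel far in parameter space. Convexity ensures that it stays almost stable.

**Lemma 6** *Consider trials satisfying Lemma 5(d) in stages $k\to\infty$. If $\rho$, $\|\nu_0-\mu_r\|_*$ and $g(a_r,\mu_r)$ tend to zero, then $\max_s g(y_s,\nu_s)\to0$.*

**Proof.** Note that $\zeta\le\tau\le\rho\to0$. Uniform continuity gives $g_i(x^i,\hat\nu_0^i)\to0$. The point $y_s^i$ either equals $x^i$ or lies between $x^i$ and a risk minimizer for $\hat\nu_0^i$. Hence $g_i(y_s^i,\hat\nu_0^i)\le g_i(x^i,\hat\nu_0^i)$. Finally, $\max_s\|\nu_s-\hat\nu_0^i\|_*\to0$ by Lemma 5(d). □

## 4. Convergence over Arbitrary Distribution Maps

Without a modulus of continuity, a failed search does not show that a region contains no stable point. We therefore keep every anchor. As the search widens, it admits older anchors and uses a *stricter* tolerance.

**Definition 7** *Archive RRT uses $\sigma_k=k^{-1/2}$ and $N_k=2^{k^2}$. Its list runs through the levels $j=k-1,\ldots,1$. Level $j$ has one test for each $r=k-1,\ldots,j$, with*
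$$\rho=1/j,\qquad\tau=8^{j-2k},\qquad\pi(\mu,\nu)=(\|\mu-\nu\|_*-1/j)_+.$$

**Theorem 8** *Under the assumptions of Section 2, let all models follow archive RRT. For every $n$ and every Borel distribution map, almost surely*
$$\operatorname{dist}(\theta_t,\bar S)\to0.$$
*If $\mathcal D$ is continuous, then almost surely $\operatorname{dist}(\theta_t,S)\to0$ and $g(\theta_t,\mathcal D(\theta_t))\to0$.*

On a compact data space, the hypotheses of the existence argument thus suffice for learning. No sensitivity bound, smoothness or strong convexity is needed. The idea is that a wide search ends at a point far from the archive, and compactness allows this only finitely often.

**Proof.** All penalties are common, so Lemma 5 covers every late stage in full. A stable point of $\mathcal D_k$ is a witness at level 1. The models therefore stop together at some level $j_k$. By Lemma 5(b),
$$g(a_k,\mu_k)\to0.\tag{4}$$

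We claim that $j_k\to\infty$. Fix $j$, and consider a late stage $k>j$ with $j_k<j$. Then
$$\Delta(a_k,\mu_k)\le4\cdot8^{j_k-2k}\le\tfrac12\,8^{j-2k}.$$
Suppose that $(a_k,\mu_k)$ were within $1/j$ of $(a_r,\mu_r)$ for some $j\le r<k$. Then $a_k$ would be a witness for the test with index $r$ at level $j$, contrary to Lemma 5(c). So the pairs $(a_k,\mu_k)$ from such stages are more than $1/j$ apart. Since $\Theta\times\mathcal P$ is compact, there are finitely many of them. This proves the claim.

Consequently, the tests that are run have $\rho\le1/j_k\to0$ and $r\ge j_k\to\infty$. All jitters used tend to zero.

We next record a closure property. Suppose that profiles $y$ are played with vanishing jitters and induce laws $\nu$ with $g(y,\nu)\to0$. Then $\operatorname{dist}(y,\bar S)\to0$. Indeed, take a subsequence with $(y,\nu)\to(y_*,\nu_*)$. For each $\delta>0$, the law $\nu$ is eventually an average of $\mathcal D$ over the $\delta$-ball around $y_*$. Hence $\nu_*$ lies in the intersection in Definition 1, and $g(y_*,\nu_*)=0$.

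By (4), the anchors therefore approach $\bar S$. So do the starting points of the trials, because $\rho\to0$ and $r\to\infty$. If a trial leaves its starting point, Lemma 5(d) gives $\|\nu_0-\mu_r\|_*\le\rho+4\tau\to0$. Lemma 6 and the closure property then show that all its profiles approach $\bar S$.

These cases cover every round, and a deployed point differs from the played profile by at most the jitter. For continuous $\mathcal D$, the remaining claims follow from $\bar S=S$. □

Theorem 8 also yields stable mixtures that need no correlation. Let $Q_k$ be the law of $a_k$ with jitter $\sigma_k$. It is a product measure whose support has diameter at most $k^{-1/2}$. By (4) and uniform continuity of the losses, almost surely for every $i$,
$$\mathbb E_{\theta\sim Q_k}\mathbb E_{z\sim\mathcal D(\theta)}\ell_i(z;\theta^i)-\min_x\mathbb E_{\theta\sim Q_k}\mathbb E_{z\sim\mathcal D(\theta)}\ell_i(z;x)\to0.$$

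## 5. Convergence to a Single Stable Point over Lipschitz Distribution Maps

Theorem 8 allows the models to wander among stable points forever. To prevent this, we use the penalty to hold the distribution near any ball that it has approached.

Fix an enumeration $E_1,E_2,\ldots$ of the closed balls in $\mathcal P$ with positive rational radii and centers in a countable dense set.

**Definition 9** *Local RRT uses $\sigma_k=0$ and $N_k=2^{\lceil\sqrt k\rceil}$. It has one test at each level $j=k,\ldots,0$, with*
$$r=k-1,\qquad\rho=2^{-j},\qquad\tau=2^{-j}k^{-3}.$$
*A test is fine if $\rho\le k^{-2}$, and then $\pi=0$. Otherwise,*
$$\pi(\mu,\nu)=\max_{1\le l\le j}\min\{(2\lambda_k-\operatorname{dist}(\mu,E_l))_+,\ \operatorname{dist}(\nu,E_l)\},\tag{5}$$
*where an empty maximum is zero. A model calls a stage coarse if it does not stop in a fine test. It sets $\lambda_k=h^{-1/2}$, where $h$ is its last coarse stage before $k$, or $h=1$ if there is none.*

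**Theorem 10** *Under the assumptions of Section 2, let $\mathcal D$ be Lipschitz with any constant, and let all models follow local RRT. Almost surely, $\mathcal D(\theta_t)$ converges and $\operatorname{dist}(\theta_t,S)\to0$. If every loss is strictly convex in its parameter, or if $\mathcal D$ is injective, then $\theta_t$ converges almost surely to a stable point.*

The rule does not use the Lipschitz constant. The stable points need not be isolated, and they may repel ordinary retraining.

**Proof.** *Step 1: the models agree.* The fine tests belong to the common part. By Lemma 5(a), the models eventually agree on which stages are coarse. If another coarse stage occurs, they hold the same $\lambda_k$ from then on. If none occurs, they run only fine tests. In either case, Lemma 5 covers all trials run in late stages.

Any stable point is a witness at level 0. The models therefore stop at a common level $j_k$, with $\Delta(a_k,\mu_k)\le4k^{-3}$. Every limit point of the anchors is stable.

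*Step 2: $j_k\to\infty$.* This is immediate if there are finitely many coarse stages. Otherwise $\lambda_k\to0$. Suppose that $j_k<j$ infinitely often, for a fixed $j$. Pass to a subsequence of these stages on which $a_{k-1}\to\theta_*\in S$ and the set
$$I=\{l\le j:\operatorname{dist}(\mu_{k-1},E_l)<2\lambda_k\}$$
is constant. The balls are closed, so $\mathcal D(\theta_*)\in E_l$ for all $l\in I$. Hence the level-$j$ penalty vanishes at $(\mu_{k-1},\mathcal D(\theta_*))$. Eventually $\theta_*$ is a witness at level $j$, contradicting Lemma 5(c).

*Step 3: $\mu_k$ converges.* In a late stage that is not coarse, Lemma 5(b) and the Lipschitz property give
$$\|\mu_k-\mu_{k-1}\|_*\le2\tau+\epsilon\rho\le Ck^{-2}.\tag{6}$$
This suffices if there are finitely many coarse stages.

Otherwise, take a limit point of $(\mu_k)$ and a ball $E_l$ containing it in its interior. Choose a large $h_0$ such that $\mu_{h_0}\in E_l$ and $j_k\ge l$ for all $k>h_0$. Let $h_1<h_2<\cdots$ be the later coarse stages. We show by induction that
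$$\operatorname{dist}(\mu_{h_p},E_l)\le2h_p^{-3}.$$
This holds for $p=0$. If it holds for $p$, summing (6) gives, for $h_p\le k<h_{p+1}$,
$$\operatorname{dist}(\mu_k,E_l)\le2h_p^{-3}+C/h_p\le h_p^{-1/2}\le\lambda_{h_{p+1}}.\tag{7}$$
Consider the test in which stage $h_{p+1}$ stops. By (7), the first entry of the $l$-th minimum in (5) is at least $\lambda_{h_{p+1}}>2\tau$. By Lemma 5(b), that minimum is at most $2\tau$. Its second entry is therefore at most $2\tau\le2h_{p+1}^{-3}$, which completes the induction.

By (7), all limit points of $(\mu_k)$ lie in $E_l$. This ball can be arbitrarily small, so $\mu_k$ has a limit $\mu_\infty$.

*Step 4: all rounds.* Every trial run in stage $k$ has $\|\nu_0-\mu_{k-1}\|_*\le\epsilon2^{-j_k}\to0$. Lemma 5(d) gives $\mathcal D(\theta_t)\to\mu_\infty$, and Lemma 6 gives $g(\theta_t,\mathcal D(\theta_t))\to0$. Every limit point $\theta$ thus satisfies $\mathcal D(\theta)=\mu_\infty$ and $g(\theta,\mu_\infty)=0$. Under either additional hypothesis, there is only one such point. □

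We now turn to the rate. For strongly convex losses, let $G(\mu)$ be the profile of risk minimizers for $\mu$. Call $\theta_*\in S$ *regular* if, for some $\kappa$ and all $\theta\in\Theta$ near $\theta_*$,
$$\|\theta-\theta_*\|\le\kappa\|\theta-G(\mathcal D(\theta))\|.$$
This holds whenever retraining is a contraction. It also holds if $G\circ\mathcal D$ has a derivative at $\theta_*$ without the eigenvalue 1, however large the other eigenvalues are.

**Theorem 11** *Let $\mathcal D$ be Lipschitz. Suppose that each $\ell_i$ is $\gamma_i$-strongly convex in its parameter and is the restriction of a $C^\infty$ function on $\mathbb R^d\times\mathbb R^{m_i}$. Under local RRT, almost surely on the event that the limit $\theta_*$ is regular,*
$$\|\theta_t-\theta_*\|\le t^{-1/2+o(1)}.$$
*Moreover, for Lebesgue-almost every $v\in\mathbb R^M$, all stable points for the losses $\ell_i(z;x)+\langle v^i,x\rangle$ are regular.*

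The exponent matches the one that Yuan and Gao (2022) obtain for stochastic gradient descent below their threshold. It cannot be improved, since mean estimation from a fixed distribution is a special case. Their bound holds in expectation at every time, whereas ours is almost sure and asymptotic.

**Proof.** Multiply $\nabla_x\ell_i(\cdot\,;x)$ by a smooth cutoff that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Extend the product $2\pi$-periodically. Its Fourier coefficients are $O((1+\|q\|_2)^{-d-2})$, uniformly in $x$. Strong convexity and first-order optimality therefore give
$$\|G(\mu)-G(\nu)\|\le\max_i\gamma_i^{-1}\sup_x\Big\|\int\nabla_x\ell_i(z;x)\,d(\mu-\nu)\Big\|_2\le C\|\mu-\nu\|_*.\tag{8}$$
In particular, $\|\theta-G(\mu)\|\le C\Delta(\theta,\mu)$.

Let $e_k=\|a_k-\theta_*\|$ and $\rho_k=2^{-j_k}$, and allow constants to depend on $\theta_*$. Regularity and Lemma 5(b) give $e_k\le C\rho_kk^{-3}$ for large $k$. Hence the first test of stage $k$ with radius at least $e_{k-1}$ is fine, and $\theta_*$ is a witness for it. It follows that
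$$\rho_k\le\max\{2e_{k-1},2^{-k}\}\le\max\{\rho_{k-1}/4,2^{-k}\}.$$
Thus $\rho_k=2^{-k}$ eventually.

The anchors and starting points used in stage $k$ are then within $C2^{-k}$ of $\theta_*$. By (8) and Lemma 5(d), so are the targets, and hence all deployed profiles. Stage $k$ lasts
$$(K+(k+1)N)(k+2)B=4^{k+O(\sqrt k)}$$
rounds. Its rounds therefore satisfy $2^{-k}=t^{-1/2+o(1)}$, which proves the rate.

For the second claim, let $H(y,\theta)=(\mathbb E_{z\sim\mathcal D(\theta)}\nabla_x\ell_i(z;y^i))_i$, and let $\Pi$ be the Euclidean projection onto $\Theta$. The normal map (Robinson, 1992)
$$\Psi(u)=H(\Pi u,\Pi u)+u-\Pi u$$
is Lipschitz on $\mathbb R^M$. By Rademacher's theorem and the area formula (Federer, 1969), the points where such a map has no invertible derivative have a null image. So for almost every $v$, the derivative exists and is invertible at every solution of $\Psi(u)=-v$.

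Fix such a $v$, and define $G$ using the perturbed losses. For $\theta\in\Theta$, put $y=G(\mathcal D(\theta))$ and $u(\theta)=y-H(y,\theta)-v$. Optimality gives $\Pi u(\theta)=y$, so
$$\|\Psi(u(\theta))+v\|=\|H(y,y)-H(y,\theta)\|\le C\|y-\theta\|.$$
At a stable point $\theta_*$, we have $\Psi(u(\theta_*))=-v$. Since $u$ is continuous, all $\theta$ near $\theta_*$ satisfy
$$\|y-\theta_*\|\le\|u(\theta)-u(\theta_*)\|\le C\|y-\theta\|.$$
The triangle inequality now gives regularity. □

## 6. Continuity Does Not Suffice for a Single Limit

The difference between Theorems 8 and 10 is unavoidable.

**Theorem 12** *Let $n=2$, $\Theta=[0,1]^2$, $\mathcal Z=\{0,1\}^2$ and $\ell_i(z;x)=(x-z_i)^2$. For every randomized algorithm, even one that controls both models and sees all samples, there is a continuous distribution map on which $\theta_t$ does not converge in probability to any $S$-valued random variable.*

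The proof moves the unique stable point back and forth through tubes that the algorithm has hardly sampled. Hiding a fixed point at the end of a thin tube goes back to Hirsch et al. (1989).

**Proof.** For a continuous field $F$ with $\theta+F(\theta)\in\Theta$, let $\mathcal D_F(\theta)$ have independent Bernoulli coordinates with mean vector $\theta+F(\theta)$. Its stable points are the zeros of $F$. Suppose that an algorithm converges on all these instances.

Let $J_k=\{\theta^1<1/3\}$ for even $k$ and $J_k=\{\theta^1>2/3\}$ for odd $k$. We construct fields $F_k$, each with a unique zero $p_k\in J_k$. We also construct nested open convex sets $O_k\ni p_k$ that meet both strips, with $\|F_k\|\le2^{-k-2}$ on $O_k$. Start with
$$p_0=(0.3,0.5),\qquad F_0(\theta)=(p_0-\theta)/4,\qquad O_0=(1/4,3/4)^2.$$

Given $F_k$, choose a time $T_k$, larger than all earlier ones, such that $\Pr_{F_k}[\theta_{T_k}\in J_k]\ge0.9$. Let $\omega$ be the sum of the laws of $\theta_t$ over $t\le T_k$, under $F_k$.

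Choose $p_{k+1}\in O_k\cap J_{k+1}$ so that the segment $A=[p_k,p_{k+1}]$ satisfies $\omega(A\setminus\{p_k\})=0$. This is possible because only countably many directions from $p_k$ carry positive mass.

Let $V$ be the open $\eta$-neighborhood of $A$, with $\bar V\subset O_k$, and let $O_{k+1}$ be the open $(\eta/2)$-neighborhood of $A$. Keep $F_{k+1}=F_k$ outside $V$. Inside, set
$$F_{k+1}\big(p_{k+1}+s(w-p_{k+1})\big)=s^qF_k(w),\qquad w\in\partial V,\quad0\le s\le1.$$
This field is continuous, its only zero is $p_{k+1}$, and $\sup\|F_{k+1}-F_k\|\le2^{-k-1}$. It equals $F_0$ outside $O_0$ and has norm at most $1/4$ inside, so it defines a valid instance.

As $\eta\to0$, we have $\omega(V\setminus\{p_k\})\to0$. For fixed $\eta$, the field $F_{k+1}$ tends to zero uniformly on $O_{k+1}\ni p_k$ as $q\to\infty$. Choosing first $\eta$ and then $q$, we obtain $\|F_{k+1}\|\le2^{-k-3}$ on $O_{k+1}$ and
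$$4\int\|F_{k+1}-F_k\|\,d\omega\le2^{-k}/100.$$
Couple the four Bernoulli observations in each round until the first discrepancy. This shows that the laws of the first $T_k$ rounds under $F_k$ and $F_{k+1}$ differ by at most $2^{-k}/100$ in total variation.

The fields converge uniformly to a continuous field $F$, so the laws of any fixed number of rounds converge in total variation. Summing the errors gives $\Pr_F[\theta_{T_k}\in J_k]\ge0.88$ for every $k$. The two strips are at distance $1/3$, so $\theta_t$ does not converge in probability under $F$. This is a contradiction. □

## 7. Conclusion

For convex continuous losses on compact spaces, models that share a distribution and a clock can approach the stable set under every continuous distribution map, without communicating. For Lipschitz maps and strictly convex losses, they can converge to a single stable point. For smooth, strongly convex losses, they generically do so with the optimal exponent $1/2$. The sensitivity threshold limits ordinary retraining and worst-case efficiency, but not asymptotic learnability.

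We leave open whether one rule can give the guarantees of both Theorems 8 and 10, and whether the common clock can be removed.

## References

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

B. C. Eaves. Homotopies for computation of fixed points. *Mathematical Programming*, 3:1–22, 1972.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.

G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60:135–154, 2007.

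S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57:286–303, 2006.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *ACM Symposium on Theory of Computing*, 2022.

S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

A. Mahrous and R. Di Pietro. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.

A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, and L. J. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. *Journal of Machine Learning Research*, 24, 2023.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *International Conference on Machine Learning*, 2020.

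G. Piliouras and F.-Y. Yu. Multi-agent performative prediction: From global stability and optimality to chaos. In *ACM Conference on Economics and Computation*, 2023.

S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17:691–714, 1992.

B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97, 1961.

L. K. Simon and W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica*, 58:861–872, 1990.

M.-J. Yuan and W. Gao. Learning with interactive models over decision-dependent distributions. In *Asian Conference on Machine Learning*, 2022.
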